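\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\bn}{\{-1,1\}^n}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Mono}{\textsc{Mono}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
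\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}

\title{Testing monotonicity of halfspaces\\ takes $\Theta((\log n)/\eps^2)$ queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the adaptive query complexity of distinguishing monotone halfspaces over $\bn$ from halfspaces that are $\eps$-far from monotone. We give a tester with one-sided error that makes $O((\log n)/\eps^2)$ queries, improving the $\tilde{O}(\log^{42}n/\eps^{90})$ bound of Chen, Servedio, Tan and Waingarten. We also prove that $\Omega(\log(\eps^2n)/\eps^2)$ queries are necessary, even with two-sided error. For every fixed $c>0$, the two bounds agree up to a constant factor for all $\eps$ between $n^{-1/2+c}$ and a small absolute constant.
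\end{abstract}

\section{Introduction}

A monotonicity tester is given query access to a function $f\colon\bn\to\bits$ and must decide whether $f$ is monotone or $\eps$-far from every monotone function. Goldreich et al.~\cite{GGL+00} posed this problem and solved it with $O(n/\eps)$ queries, and a sequence of improvements led to the non-adaptive $\tilde{O}(\sqrt n/\eps^2)$-query tester of Khot, Minzer and Safra~\cite{KMS15}. For general functions the exponent $1/2$ cannot be improved. This was shown first for non-adaptive testers \cite{CST14,CDST15}, and recently, following \cite{BB16,CWX17}, for adaptive ones~\cite{CCC+25}.

The picture is different for \emph{halfspaces}, or linear threshold functions (LTFs), which are the functions of the form $\sign(w\cdot x-\theta)$. The hard instances of \cite{CDST15} are LTFs, so a non-adaptive tester needs almost $\sqrt n$ queries even when its input is promised to be an LTF. With adaptivity, Belovs and Blais~\cite{BB16} showed that $\log n+O_\eps(1)$ queries are enough if every weight has magnitude $O(\|w\|_2/\sqrt n)$. Chen, Servedio, Tan and Waingarten~\cite{CSTW17} then handled all LTFs, with a one-sided tester that makes $\tilde{O}(\log^{42}n/\eps^{90})$ queries.

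\paragraph{The cost of adaptive testing.}
To our knowledge the bound of \cite{CSTW17} has not been improved in the literature. The known lower bound in terms of $n$ is $\Omega(\log n)$, which follows from \cite{CDST15} because $q$ adaptive queries can be simulated by $2^q$ non-adaptive ones. This leaves two questions. Are $O_\eps(\log n)$ queries enough for every LTF? If so, can the dependence on $\eps$ be confined to an additive term, as it is in \cite{BB16}? We show that the answers are yes and no, respectively, and we find the correct dependence on both parameters.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an adaptive algorithm that, given $\eps\in(0,1)$ and query access to an LTF $f\colon\bn\to\bits$, makes at most
\[
\big(4\lceil\log_2 n\rceil+2\big)\cdot\big\lceil 1/\eps^2\big\rceil
\]
queries and behaves as follows:
\begin{itemize}
\item It always outputs ``monotone'' when $f$ is monotone;
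\item It outputs ``non-monotone'' with probability at least $2/3$ when $f$ is $\eps$-far from monotone.
\end{itemize}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds whenever $C_0/\sqrt n\le\eps\le10^{-4}$. Suppose that an adaptive algorithm accepts every monotone LTF over $\bn$ with probability at least $2/3$, and rejects every LTF that is $\eps$-far from monotone with probability at least $2/3$. Then it makes $\Omega(\log(\eps^2n)/\eps^2)$ queries.
\end{theorem}

Thus for every fixed $c>0$ the query complexity is
\[
\Theta\left(\frac{\log n}{\eps^2}\right)\qquad\text{for all }\ n^{-1/2+c}\le\eps\le10^{-4},
\]
with either one-sided or two-sided error. This covers nearly the whole range in which sublinear testing is possible, since at $\eps=C_0/\sqrt n$ Theorem~\ref{thm:lower} already gives $\Omega(n)$. At that endpoint our bounds differ by a factor of $\log n$, and we do not claim tightness for $\eps\le n^{-1/2+o(1)}$.

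\subsection{An overview of the algorithm}

Our tester repeatedly calls a subroutine, {\tt Sample-Edge}, which makes $O(\log n)$ queries and tries to return an edge of the hypercube on which $f$ is not constant. We prove that for every LTF $f$ and every coordinate $i$,
\begin{equation}\label{eq:intro}
\Pr\big[\text{{\tt Sample-Edge} returns such an edge in direction $i$}\big]\ \ge\ \hat f(i)^2 .
\end{equation}
If $f$ is $\eps$-far from monotone, the right side of (\ref{eq:intro}) sums to $\Omega(\eps^2)$ over the coordinates of negative weight (Lemma~\ref{lem:fourier}). So $O(1/\eps^2)$ calls find a violation of monotonicity.

The usual way to find an edge is bisection. One keeps a set $S$ of coordinates and a point $x$ such that flipping $x$ on $S$ changes $f$, and one halves $S$ in each step. The distribution of the final coordinate seems hard to control for general weights. We instead run \emph{two} bisections, at points $x$ and $y$, and require them to keep the same half of $S$ in every step. We also keep $x$ and $y$ equal on $S$, up to a global sign. Then each half of $S$ contributes the same amount, up to sign, to $w\cdot x$ and to $w\cdot y$, and the half with the larger contribution is available to both searches. So the two searches never get stuck.

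More is true. If the next state is chosen uniformly among the available ones, then all states with a given set $S$ are visited with \emph{exactly} the same probability. This follows from a counting identity for pairs of two-dimensional restrictions (Lemma~\ref{lem:squares}). Because there are two searches, the probability of ending at $S=\{i\}$ is an average of squares, and (\ref{eq:intro}) follows by convexity. The analysis uses no regularity or balance assumption and no central limit theorem.

\subsection{An overview of the lower bound}\label{sec:lb-overview}

In our hard instances each weight is the sum of a positive \emph{background} term of constant size and an occasional large \emph{spike}. Spikes come in $L=\Theta(\log(\eps^2n))$ dyadic scales. A spike of scale $h$ occurs with probability $\Theta(\delta/h^2)$, where $\delta=\Theta(\eps^2/L)$. Each scale therefore carries a $\Theta(\delta)$ fraction of the squared weight, and all scales together carry $\Theta(\eps^2)$. In the yes-distribution all spikes are positive. In the no-distribution a constant fraction of them are negative, which puts the function at distance $\Omega(\eps)$ from monotone. At every scale the two spike distributions have the same first three moments.

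Here is why $1/\delta$ queries should be needed. A signed sum of $k$ weights has background noise of order $\sqrt k$. Spikes much smaller than $\sqrt k$ are hidden by this noise, because the moments match. The chance that one of the $k$ weights has a spike of order $\sqrt k$ or more is $O(\delta)$, whatever $k$ is. In effect, each query can examine only one scale.

To prove this for adaptive algorithms, we assign to each coordinate $i$ a \emph{leverage} $\tau_i$. It is the squared length of the shortest change of the background that has the same effect on the queries made so far as adding $1$ to $w_i$. Outside a small exceptional set, the leverages of a $q$-query algorithm sum to at most $q$. We show that coordinate $i$ and scale $h$ contribute $O(\delta)\cdot\E[\min\{h^{-2},h^2\tau_i^2\}]$ to the distinguishing advantage. The minimum decays geometrically on both sides of $h=\tau_i^{-1/2}$, so the sum over all scales is only $O(\delta)\cdot\E[\tau_i]$. The total advantage is then about $\delta q$.

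A Gaussian background would make this calculation easier, but it is not positive. Shifting it far enough to make all $n$ weights positive would multiply $\|w\|_2^2$ by $\log n$, which is the very factor we want to gain. We use a Gamma background instead. The exceptional set consists of the coordinates whose background may, given the algorithm's answers, be close to zero.

\subsection{Relation to previous work}

The closest earlier work is \cite{CSTW17}. Its algorithm fixes about half of the remaining variables in each stage, and spends most of its queries on Fourier estimates that restore regularity and balance between stages. Our algorithm estimates nothing. From \cite{CSTW17} we take the idea of comparing $f$ with the LTF obtained by deleting its negative weights. Both \cite{BB16} and \cite{CSTW17} relate the distance to monotonicity of a regular LTF to its squared negative weights. Lemma~\ref{lem:fourier} is a counterpart for arbitrary LTFs, proved by correlating $f$ with a linear form in the manner of Gotsman and Linial~\cite{GL94}. Lemma~\ref{lem:far} is a simple variant of the converse in \cite{CSTW17}.

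Bisection was analyzed as a monotonicity tester by Belovs and Blais~\cite{BB16}. Chakrabarty and Seshadhri~\cite{CS19} used binary search along random walks to test functions of total influence $I$ with $I\cdot\poly(\log n,1/\eps)$ queries; for an LTF, $I$ can be of order $\sqrt n$. Following Fourier weight down a binary tree goes back to Goldreich and Levin~\cite{GL89}. What we add is the coupling of two bisections and the exact formula for its distribution.

Moment matching of random weights underlies the non-adaptive lower bounds of \cite{CST14,CDST15}. Charging each coordinate for its share of an adaptive measurement budget is the method of Arias-Castro, Cand\`es and Davenport~\cite{ACD13}, who work with Gaussian noise and a single scale. Braverman and Zamir~\cite{BZ25} combine many scales to prove a space lower bound of the same form as Theorem~\ref{thm:lower} for estimating the second frequency moment of a stream. We do not use the results of these papers in our proofs.

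\subsection{Organization}

Section~\ref{sec:background} fixes notation and lists the standard tools we use. Section~\ref{sec:structural} proves three structural lemmas about LTFs. Section~\ref{sec:algorithm} presents the algorithm and proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Background}\label{sec:background}

Random variables are set in boldface, and $\bx$ is always uniform over $\bn$. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th standard basis vector, and $x_S$ for the restriction of a vector $x$ to $S\subseteq[n]=\{1,\dots,n\}$. For $x\in\bn$, the point $x^{\oplus S}$ is obtained by negating the coordinates in $S$.

A function $f\colon\bn\to\bits$ is \emph{monotone} if it is non-decreasing in each coordinate. We let $\dist(f,g)=\Pr[f(\bx)\ne g(\bx)]$, and we let $\dist(f,\Mono)$ be the least distance from $f$ to a monotone function. We call $f$ \emph{$\eps$-far from monotone} if $\dist(f,\Mono)>\eps$.

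A set $S$ is \emph{sensitive at} $x$ if $f(x)\ne f(x^{\oplus S})$. An \emph{edge in direction $i$} is a pair $\{x,x^{\oplus\{i\}}\}$. It is \emph{bi-chromatic} if $\{i\}$ is sensitive at $x$, and \emph{anti-monotone} if in addition $f$ equals $-1$ at the endpoint whose $i$th coordinate is $1$.

\subsection{LTFs and their Fourier coefficients}

An LTF is a function $f(x)=\sign(w\cdot x-\theta)$ with $w\in\R^n$ and $\theta\in\R$, where $\sign(0)=1$. In the analysis we fix one such representation and put
\[
P=\{i:w_i\ge0\}\qquad\text{and}\qquad N=\{i:w_i<0\}.
\]
Every bi-chromatic edge whose direction lies in $N$ is anti-monotone.

The degree-1 Fourier coefficients of $f$ are $\hat f(i)=\E[f(\bx)\bx_i]$, and the influence $\Inf_i(f)$ is the probability that $\{i\}$ is sensitive at $\bx$. An LTF satisfies $\hat f(i)=\Inf_i(f)$ for $i\in P$ and $\hat f(i)=-\Inf_i(f)$ for $i\in N$.

\subsection{Useful probabilistic tools from prior work}

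\begin{fact}[Berry--Esseen; see \cite{She10}]\label{fact:be}
Let $c\in\R^n$ be nonzero and let $\Phi$ be the standard Gaussian distribution function. For every $t\in\R$ we have
$\big|\Pr[\,c\cdot\bx\le t\|c\|\,]-\Phi(t)\big|\le\sum_i|c_i|^3/\|c\|^3$.
\end{fact}

\begin{fact}[Harris \cite{Har60}]\label{fact:harris}
If $f\colon\bn\to\R$ is non-increasing and $g\colon\bn\to\R$ is non-decreasing in each coordinate, then $\E[fg]\le\E[f]\E[g]$.
\end{fact}

\begin{fact}[Doob]\label{fact:doob}
A nonnegative submartingale $\bZ_0,\dots,\bZ_k$ satisfies $\Pr[\max_j\bZ_j>1]\le\E[\bZ_k]$.
\end{fact}

\begin{fact}\label{fact:info}
Let $\bX_1,\dots,\bX_n$ be independent, and let $\bY_k\in[0,b]$ be a function of $\bX_k$. Let $\bv$ be the leaf reached by a finite binary decision tree, with arbitrary tests, on input $(\bX_1,\dots,\bX_n)$. If $\bv$ has expected depth at most $d$, then
\[
\sum_{k=1}^n\E\Big[\big(\E[\bY_k\mid\bv]-\E[\bY_k]\big)^2\Big]\le b^2d/2 .
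\]
\end{fact}

\begin{proof}
We use standard properties of entropy and mutual information, measured in nats \cite{CT06}. By Pinsker's inequality the $k$th term is at most $b^2I(\bX_k;\bv)/2$. Independence gives $\sum_kI(\bX_k;\bv)\le H(\bv)$. The paths to the leaves form a prefix code, so $H(\bv)\le d\ln2\le d$.
\end{proof}

\section{Structural results about LTFs}\label{sec:structural}

Lemmas~\ref{lem:fourier} and~\ref{lem:squares} are used for the algorithm. Lemma~\ref{lem:far} is used only for the lower bound.

\subsection{Distance to monotonicity and negative coefficients}

\begin{lemma}\label{lem:fourier}
Every LTF $f$ satisfies $\sum_{i\in N}\hat f(i)^2\ge\frac43\dist(f,\Mono)^2$.
\end{lemma}

\begin{proof}
We may assume that $N\ne\emptyset$ and, by scaling, that $\|w_N\|=1$. The variable $\bZ=w_N\cdot\bx_N$ is symmetric, with $\E[\bZ^2]=1$ and $\E[\bZ^4]\le3$. H\"older's inequality gives $1\le(\E|\bZ|)^{2/3}\,3^{1/3}$, and so
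\begin{equation}\label{eq:khin}
\E[\bZ\mid\bZ>0]=\E[-\bZ\mid\bZ<0]\ge\E|\bZ|\ge1/\sqrt3 .
\end{equation}
Let $g(x)=\sign(w_P\cdot x_P-\theta)$, which is monotone. Condition on $\bx_P=x_P$ and put $t=\theta-w_P\cdot x_P$, so that $f=1$ exactly when $\bZ\ge t$.

If $t>0$, then $f\ne g$ exactly when $\bZ\ge t$. By $\E[\bZ]=0$ and (\ref{eq:khin}),
\[
\E[f\bZ]=2\E[\bZ\,\one_{\bZ\ge t}]\ge(2/\sqrt3)\Pr[\bZ\ge t].
\]
If $t\le0$, then $f\ne g$ exactly when $\bZ<t$, and likewise $\E[f\bZ]=2\E[-\bZ\,\one_{\bZ<t}]\ge(2/\sqrt3)\Pr[\bZ<t]$. Averaging over $x_P$ and applying Cauchy--Schwarz, we get
\[
\frac2{\sqrt3}\dist(f,g)\le\E[f(\bx)\bZ]=\sum_{i\in N}w_i\hat f(i)\le\Big(\sum_{i\in N}\hat f(i)^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:far}
Let $f(x)=\sign(w\cdot x)$, where $N\ne\emptyset$ and $|w_i|\le\|w_N\|/20$ for all $i\in N$. Then
\[
\dist(f,\Mono)\ge\tfrac14\Pr\big[\,|w_P\cdot\bx_P|\le\|w_N\|/2\,\big].
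\]
\end{lemma}

\begin{proof}
Let $g$ be monotone. Fix $x_P$ with $|w_P\cdot x_P|\le\|w_N\|/2$, and let $f'$ and $g'$ be the resulting functions of $x_N$. By Fact~\ref{fact:be} and symmetry, each of the events $\pm\,w_N\cdot\bx_N>\|w_N\|/2$ has probability at least $1-\Phi(1/2)-1/20>1/4$. Hence $|\E[f']|\le1/2$. Since $f'$ is non-increasing, Fact~\ref{fact:harris} gives $\E[f'g']\le1/2$, that is, $\dist(f',g')\ge1/4$. Now average over $x_P$.
\end{proof}

\subsection{A counting identity for parallel squares}

Let $S\subseteq[n]$ be the disjoint union of nonempty sets $A$ and $B$. The \emph{$(A,B)$-square} through $x$ is
\[
Q(x)=\{x,\ x^{\oplus A},\ x^{\oplus B},\ x^{\oplus S}\}.
\]
These squares partition $\bn$. We call $Q(x)$ and $Q(y)$ \emph{parallel} if $y_A=\pm x_A$ and $y_B=\pm x_B$, where the two signs may differ. This does not depend on the choice of $x$ and $y$ within their squares. A square is parallel to itself.

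\begin{lemma}\label{lem:squares}
Let $f$ be an LTF and let $Q,Q'$ be parallel $(A,B)$-squares. For $T\in\{A,B,S\}$, let $c_T$ be the number of pairs $(x,y)\in Q\times Q'$ such that $y_T=\pm x_T$ and $T$ is sensitive at both $x$ and $y$. Then
\[
c_A+c_B=2c_S .
\]
\end{lemma}

\begin{proof}
Choose $\xi\in Q$ with $w_A\cdot\xi_A\ge0$ and $w_B\cdot\xi_B\ge0$. For $(a,b)\in\bits^2$, each of $Q$ and $Q'$ has exactly one point that equals $a\xi_A$ on $A$ and $b\xi_B$ on $B$. Let $g(a,b)$ and $g'(a,b)$ be the values of $f$ at these two points. Both $g$ and $g'$ are non-decreasing functions of the \emph{same} quantity
\begin{equation}\label{eq:form}
a\,(w_A\cdot\xi_A)+b\,(w_B\cdot\xi_B).
\end{equation}
In particular both are monotone, so their degree-1 Fourier coefficients $(\alpha,\beta)$ and $(\alpha',\beta')$ are their influences. Thus $A$ is sensitive at $4\alpha$ points of $Q$ and at $4\alpha'$ points of $Q'$. The condition $y_A=\pm x_A$ holds for every pair, so $c_A=16\alpha\alpha'$. In the same way $c_B=16\beta\beta'$.

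The odd part of a function of two bits is its degree-1 part, so
\[
\frac{g(a,b)-g(-a,-b)}2=\alpha a+\beta b\qquad\text{and}\qquad\frac{g'(a,b)-g'(-a,-b)}2=\alpha'a+\beta'b .
\]
Each of these two numbers is either $0$ or the sign of (\ref{eq:form}). Their product is therefore $1$ if $S$ is sensitive at both points labeled $(a,b)$, and $0$ otherwise. If $x\in Q$ has label $(a,b)$, the points $y\in Q'$ with $y_S=\pm x_S$ are the two with labels $\pm(a,b)$, and $S$ is sensitive at both of them or at neither. Hence
\[
c_S=2\sum_{a,b\in\bits}(\alpha a+\beta b)(\alpha'a+\beta'b)=8(\alpha\alpha'+\beta\beta').\qedhere
\]
\end{proof}

\section{Detailed description of the algorithm}\label{sec:algorithm}

\subsection{The algorithm}

Fix a binary tree whose nodes are subsets of $[n]$. The root is $[n]$, and each node with at least two elements is split into two children whose sizes differ by at most one. The leaves are the singletons, and the depth is $\lceil\log_2n\rceil$. The tester and its subroutine are given in Figure~\ref{fig:alg}.

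\begin{figure}[t]
\begin{framed}
\noindent Subroutine {\tt Sample-Edge}$(f)$

\smallskip
\noindent{\bf Input:} Query access to an LTF $f\colon\bn\to\bits$.

\noindent{\bf Output:} A bi-chromatic edge, or ``fail.''
\begin{enumerate}
\item Set $S=[n]$. Draw $x$ uniformly from $\bn$, and draw $y$ uniformly from $\{x,-x\}$. If $f(x)=f(-x)$, return ``fail.''
\item While $|S|>1$:
\begin{enumerate}
\item Let $A,B$ be the children of $S$. Query $f$ on the $(A,B)$-squares $Q(x)$ and $Q(y)$.
\item List all triples $(T,x',y')\in\{A,B\}\times Q(x)\times Q(y)$ such that $T$ is sensitive at both $x'$ and $y'$. Replace $(S,x,y)$ by a uniformly random triple from the list.
\end{enumerate}
\item Return the edge $\{x,x^{\oplus S}\}$.
\end{enumerate}
\end{framed}
\begin{framed}
\noindent Algorithm {\tt Paired-Bisection-Test}$(f,\eps)$

\smallskip
\noindent{\bf Input:} Query access to an LTF $f\colon\bn\to\bits$, and $\eps\in(0,1)$.

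\noindent{\bf Output:} ``monotone'' or ``non-monotone.''
\begin{enumerate}
\item Make $\lceil1/\eps^2\rceil$ independent calls to {\tt Sample-Edge}$(f)$.
\item Output ``non-monotone'' if some call returned an anti-monotone edge. Otherwise output ``monotone.''
\end{enumerate}
\end{framed}
\caption{The edge sampler and the tester.}\label{fig:alg}
\end{figure}

\subsection{Key properties of {\tt Sample-Edge}}

The goal of this subsection is the following lemma.

\begin{lemma}\label{lem:sampler}
On any LTF $f$, {\tt Sample-Edge} makes at most $4\lceil\log_2n\rceil+2$ queries and returns either ``fail'' or a bi-chromatic edge. For every $i\in[n]$, it returns an edge in direction $i$ with probability at least $\hat f(i)^2$.
\end{lemma}

To describe the states of the subroutine, we attach a partition $\Pi_S$ of $[n]$ to each node $S$. The root has $\Pi_{[n]}=\{[n]\}$. If $S$ has children $A$ and $B$, then $\Pi_A=\Pi_B$ is obtained from $\Pi_S$ by splitting the block $S$ into $A$ and $B$.

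\begin{definition}
Write $x\sim_Sy$ if $y_T=\pm x_T$ for every block $T\in\Pi_S$, where the sign may depend on $T$. A triple $(S,x,y)$ is \emph{good} if $x\sim_Sy$ and $S$ is sensitive at both $x$ and $y$.
\end{definition}

The relation $\sim_S$ is an equivalence relation whose classes have size $2^{|\Pi_S|}$. A triple is \emph{visited} if it is the value of $(S,x,y)$ at some time when the loop condition of Step~2 is evaluated.

\begin{lemma}\label{lem:exact}
Only good triples are visited, and the list in Step~2(b) is never empty. Each good triple $(S,x,y)$ is visited with probability exactly $2^{-n-|\Pi_S|}$.
\end{lemma}

\begin{proof}
We use induction on the depth of $S$. At the root the good triples are the triples $([n],x,\pm x)$ with $f(x)\ne f(-x)$. Step~1 passes on only these, each with probability $2^{-n-1}$.

Now let $S$ have children $A$ and $B$, and suppose that the subroutine is at a good triple $(S,x,y)$. The squares $Q(x)$ and $Q(y)$ are parallel, because $y_S=\pm x_S$. In the notation of Lemma~\ref{lem:squares} for these two squares, the list has $c_A+c_B=2c_S$ entries. It is nonempty, because $(x,y)$ itself is counted by $c_S$. All points of $Q(x)\cup Q(y)$ lie in one class of $\sim_A$, which is the same relation as $\sim_B$. So every triple on the list is good.

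Next fix a good triple $(T,x',y')$ with $T\in\{A,B\}$. The squares $Q=Q(x')$ and $Q'=Q(y')$ are parallel; let $c_S$ now refer to them. We have $2c_S\ge c_T\ge1$. A good triple $(S,x,y)$ has $(T,x',y')$ on its list if and only if $(x,y)\in Q\times Q'$. Since $x'\sim_Ty'$, every pair in $Q\times Q'$ agrees up to sign on each block of $\Pi_S$ other than $S$. For such a pair, $x\sim_Sy$ is therefore equivalent to $y_S=\pm x_S$.

It follows that exactly $c_S$ good triples $(S,x,y)$ have $(T,x',y')$ on their list, and each of these lists has length $2c_S$. A run visits at most one of these triples. Hence $(T,x',y')$ is visited with probability
\[
c_S\cdot2^{-n-|\Pi_S|}\cdot\frac1{2c_S}=2^{-n-|\Pi_T|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Step~1 makes two queries. At the start of each iteration the values of $f$ at $x,x^{\oplus S},y,y^{\oplus S}$ are already known, so the iteration makes at most four new queries. The final triple is good, so the returned edge is bi-chromatic.

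Fix $i$ and let $k=|\Pi_{\{i\}}|$. For each of the $2^{n-k}$ classes $O$ of $\sim_{\{i\}}$, let $\rho_O$ be the fraction of points of $O$ at which $\{i\}$ is sensitive. The average of $\rho_O$ over the classes is $\Inf_i(f)$. There are $\sum_O(2^k\rho_O)^2$ good triples $(\{i\},x,y)$. By Lemma~\ref{lem:exact} and convexity, the probability of returning an edge in direction $i$ is
\[
2^{-n-k}\sum_O(2^k\rho_O)^2=\frac1{2^{n-k}}\sum_O\rho_O^2\ \ge\ \Inf_i(f)^2=\hat f(i)^2.\qedhere
\]
\end{proof}

\subsection{Final analysis of the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The query bound follows from Lemma~\ref{lem:sampler}. A monotone function has no anti-monotone edge, so it is always accepted. If $f$ is $\eps$-far from monotone, then by Lemmas~\ref{lem:sampler} and~\ref{lem:fourier} each call returns an anti-monotone edge with probability at least $\sum_{i\in N}\hat f(i)^2\ge4\eps^2/3$. The probability that no call does so is at most $e^{-4/3}<1/3$.
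\end{proof}

\section{The lower bound}\label{sec:lower}

Throughout this section $\eps\le10^{-4}$, and $m=\eps^2n$ is at least a sufficiently large absolute constant $C_0^2$. The letter $C$ denotes an absolute constant that may change from one occurrence to the next.

\subsection{The hard distributions}

Let $\calH$ be the set of powers of two in $[m^{1/4},m^{1/3}]$, and put
\[
L=|\calH|=\Theta(\log m)\qquad\text{and}\qquad\delta=10^8\eps^2/L\le1 .
\]
We define two spike distributions on $\R$.
\begin{itemize}
\item For each $h\in\calH$, the distribution $\nu_\yes$ puts mass $4\delta/h^2$ on $2h$.
\item For each $h\in\calH$, the distribution $\nu_\no$ puts masses $\delta/h^2$, $6\delta/h^2$, $\delta/h^2$ on $-h$, $h$, $3h$, respectively.
\end{itemize}
Each puts its remaining mass on $0$. This remaining mass is at least $1/2$, because $\sum_{h\in\calH}h^{-2}\le\frac43m^{-1/2}$. The masses are chosen so that for every function $\psi\colon\R\to\R$,
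\begin{equation}\label{eq:difference}
\E_{\nu_\no}[\psi]-\E_{\nu_\yes}[\psi]=\sum_{h\in\calH}\frac{\delta}{h^2}\Big(\psi(-h)-4\psi(0)+6\psi(h)-4\psi(2h)+\psi(3h)\Big).
\end{equation}
The expression in parentheses is a fourth difference, so it vanishes when $\psi$ is a polynomial of degree at most three.

The background $\bX=(\bX_1,\dots,\bX_n)$ has independent coordinates, each with density $t^{12}e^{-t}/12!$ on $t>0$. We write $p\colon\R^n\to[0,\infty)$ for the density of $\bX$. For integers $j\ge-12$ we have $\E[\bX_k^j]=(12+j)!/12!$. In particular,
\begin{equation}\label{eq:moments}
\E[\bX_k]=13,\qquad\E[\bX_k^2]=182,\qquad\E[\bX_k^{-4}]<1,\qquad\E[\bX_k^{-12}]<1 .
\end{equation}

A draw from $\calD_\yes$ is the LTF $x\mapsto\sign(\bw\cdot x)$ with $\bw=\bX+\bs$, where $\bs\sim\nu_\yes^n$ is independent of $\bX$. The distribution $\calD_\no$ is defined in the same way using $\nu_\no$. A draw from $\calD_\yes$ has positive weights and so is monotone.

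\begin{lemma}\label{lem:no}
A draw from $\calD_\no$ is $\eps$-far from monotone with probability at least $9/10$.
\end{lemma}

\begin{proof}
Every negative weight has magnitude at most $m^{1/3}$. We check that each of the following four bounds holds with probability at least $0.99$.
\begin{enumerate}
\item $\|\bw_N\|\ge2500\sqrt m$. For $h\in\calH$, Markov's inequality gives $\Pr[\bX_i\le h/2]\ge1/2$. If this event occurs and $\bs_i=-h$, then $\bw_i\le-h/2$. So $\mu=\E\|\bw_N\|^2\ge n\delta L/8=10^8m/8$. Also, $\|\bw_N\|^2$ is a sum of independent terms in $[0,m^{2/3}]$, so its variance is at most $m^{2/3}\mu$. By Chebyshev's inequality it is below $\mu/2$ with probability $O(m^{-1/3})$.
\item $\|\bw_P\|\le200\sqrt n$. We have $\E[\bs_i^2]=16\delta L\le16$, so $\E[\bw_i^2]\le2(182+16)<400$. Apply Markov's inequality.
\item $\|\bw_P\|\ge\sqrt n$. Each coordinate has $\bs_i=0$ and $\bX_i\ge2$ with probability at least $1/3$. By a Chernoff bound at least $n/4$ coordinates do so, except with probability $e^{-\Omega(n)}$.
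\item $\sum_i|\bw_i|^3\le Cnm^{1/3}$. We have $\E|\bs_i|^3\le3m^{1/3}\E[\bs_i^2]$ and $\E[\bX_i^3]\le C$. Apply Markov's inequality.
\end{enumerate}
Fix $w$ satisfying all four bounds. Then $\|w_N\|/2\ge6.25\,\eps\|w_P\|$, so Fact~\ref{fact:be} gives
\[
\Pr\big[\,|w_P\cdot\bx_P|\le\|w_N\|/2\,\big]\ge2\Phi(6.25\,\eps)-1-\frac{Cm^{1/3}}{\sqrt n}\ge4.9\,\eps-C\eps m^{-1/6}>4\eps .
\]
The first bound also gives the hypothesis of Lemma~\ref{lem:far}, which completes the proof.
\end{proof}

\subsection{The key lemma}

Consider a deterministic algorithm that makes at most $q\ge1$ queries. On input $\sign(w\cdot x)$, it is a decision tree whose tests have the form ``is $w\cdot x\ge0$?'' For $s\in\R^n$, let $\Psi(s)$ be the probability that it accepts when $w=\bX+s$. Define
\[
\Delta_{i,h}\Psi(s)=\Psi(s-he_i)-4\Psi(s)+6\Psi(s+he_i)-4\Psi(s+2he_i)+\Psi(s+3he_i).
\]

\begin{lemma}\label{lem:key}
For every $s\in\R^n$,
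\[
\sum_{i=1}^n\sum_{h\in\calH}h^{-2}\,|\Delta_{i,h}\Psi(s)|\le C\big(q+\sqrt q/\eps\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower} using Lemma~\ref{lem:key}]
Suppose that there is a tester making $q$ queries. By Lemma~\ref{lem:no}, its acceptance probabilities under $\calD_\yes$ and $\calD_\no$ differ by at least $2/3-(1/3+1/10)>1/5$. Fix its coins so that the difference remains at least $1/5$, and define $\Psi$ for the resulting deterministic algorithm.

For $t\in[0,1]$ let $\nu_t=(1-t)\nu_\yes+t\nu_\no$ and $\phi(t)=\E_{\bs\sim\nu_t^n}[\Psi(\bs)]$. The product rule and (\ref{eq:difference}) give
\[
\phi'(t)=\delta\sum_{i=1}^n\sum_{h\in\calH}h^{-2}\E_{\bs\sim\nu_t^n}\big[\Delta_{i,h}\Psi(\bs)\mid\bs_i=0\big].
\]
Since $\Pr[\bs_i=0]\ge1/2$, each conditional expectation has magnitude at most $2\E|\Delta_{i,h}\Psi(\bs)|$. Lemma~\ref{lem:key} now yields
\[
\frac15\le|\phi(1)-\phi(0)|\le C\delta\big(q+\sqrt q/\eps\big)\le\frac{C\big(\eps^2q+\sqrt{\eps^2q}\big)}L\le\frac{C(\eps^2q+1)}L .
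\]
As $L=\Theta(\log m)$ is sufficiently large, this implies $q=\Omega(L/\eps^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Fix $s\in\R^n$. From now on all probabilities are over $\bX$. The proof has three steps. We first refine the decision tree so that no answer is very surprising. We then define the leverages and bound their sum. Finally we bound each fourth difference in terms of a leverage.

\subsubsection{Refining the tree}

A \emph{threshold tree} is a finite binary decision tree on inputs $w\in\R^n$ whose tests have the form ``is $w\cdot x\ge t$?'' with $x\in\bn$ and $t\in\R$. For a node $v$, let $K_v\subseteq\R^n$ be the set of inputs that pass through $v$. Let $\one_v$ be the indicator of the event $\bX+s\in K_v$, and let $\pi(v)=\E[\one_v]$. Conditioning on $v$ means conditioning on this event. We write $\bv$ for the leaf reached by $\bX+s$.

\begin{lemma}\label{lem:refine}
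There is a threshold tree $\calT$ that gives the same output as the algorithm on every $w\in\R^n$ and has the following properties.
\begin{enumerate}
\item[(a)] The tests on any root-to-leaf path involve at most $q$ distinct vectors $x$.
\item[(b)] The expected depth of $\bv$ is at most $3q$.
\item[(c)] If $v'$ is a child of $v$, then $\pi(v')=0$ or $\pi(v')\ge\pi(v)/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We simulate the algorithm and insert extra tests. Suppose that we are at a node $v$ and that the algorithm's pending test is ``is $w\cdot x\ge0$?'' If $\pi(v)=0$, perform this test. Otherwise let $\alpha$ be the probability of its less likely answer, conditioned on $v$. If $\alpha=0$ or $\alpha\ge1/3$, again perform the test.

If $0<\alpha<1/3$, let $t$ be a median of $(\bX+s)\cdot x$ conditioned on $v$. Insert the test ``is $w\cdot x\ge t$?'' and apply the same rule at both children, with the original test still pending. The conditional distribution has no atoms, so each child has conditional probability $1/2$. The less likely answer corresponds to a half-line of conditional probability below $1/2$, which lies on one side of $t$. So that answer has conditional probability $0$ at one child and $2\alpha<2/3$ at the other. At the first child the pending test is performed next. At the second child, either it is performed next or $\alpha$ has doubled.

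The tree is therefore finite. Each inserted test is followed by the pending test with conditional probability at least $1/2$, so in expectation at most two tests are inserted per query. This proves (b). Properties (a) and (c) hold by construction.
\end{proof}

We work with $\calT$ for the rest of the proof. Although $\calT$ depends on $s$, it computes the algorithm's output on all of $\R^n$. So it can be used to evaluate $\Psi$ at any point.

\subsubsection{Exposed coordinates and leverages}

A node $v$ with $\pi(v)>0$ \emph{exposes} coordinate $k$ if $\E[\bX_k^{-4}\mid v]>3$. Let $J_v$ be the set of coordinates exposed by proper ancestors of $v$. We claim that
\begin{equation}\label{eq:unexposed}
\E[\one_v\,\bX_k^{-4}]\le9\,\pi(v)\qquad\text{for all }k\notin J_v .
\end{equation}
At the root this follows from (\ref{eq:moments}), and it is trivial if $\pi(v)=0$. Otherwise the parent $v_0$ of $v$ does not expose $k$. The left side is then at most $\E[\one_{v_0}\bX_k^{-4}]\le3\pi(v_0)$, and Lemma~\ref{lem:refine}(c) gives (\ref{eq:unexposed}).

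\begin{lemma}\label{lem:exposed}
$\E|J_{\bv}|\le3\sqrt{nq}$.
\end{lemma}

\begin{proof}
Let $b=(n/q)^{1/4}$. Write $\bX_k^{-4}=\bY_k+\bY_k'$, where $\bY_k=\min\{\bX_k^{-4},b\}$. Then $0\le\bY'_k\le\bX_k^{-12}/b^2$. By (\ref{eq:moments}) we have $\E[\bY_k]<1$ and $\E[\bY_k']\le b^{-2}$. If $v$ exposes $k$, then
\[
\E[\bY_k'\mid v]>1\qquad\text{or}\qquad\big(\E[\bY_k\mid v]-\E[\bY_k]\big)^2>1 .
\]
Both quantities are nonnegative submartingales along the path to $\bv$. By Facts~\ref{fact:doob} and~\ref{fact:info} and Lemma~\ref{lem:refine}(b),
\[
\E|J_{\bv}|\le\sum_{k=1}^n\Big(\E[\bY'_k]+\E\big[(\E[\bY_k\mid\bv]-\E[\bY_k])^2\big]\Big)\le\frac n{b^2}+\frac{3qb^2}2\le3\sqrt{nq}.\qedhere
\]
\end{proof}

Let $U_v$ be the span of the vectors $x$ tested at proper ancestors of $v$. The set $K_v$ is invariant under translation by vectors in $U_v^\perp$.

\begin{definition}
The \emph{leverage} of coordinate $i$ at node $v$ is
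\[
\tau_i(v)=\min\big\{\|u\|^2\ :\ u-e_i\in U_v^\perp\ \text{ and }\ u_k=0\text{ for all }k\in J_v\big\},
\]
with $\tau_i(v)=\infty$ if there is no such $u$.
\end{definition}

The leverage is $0$ at the root. It is non-decreasing along every path, since $U_v$ and $J_v$ only grow. It takes the same value at two siblings, since they have the same proper ancestors.

\begin{lemma}\label{lem:budget}
Every node $v$ satisfies $\sum_{i\notin J_v}\tau_i(v)\le q$.
\end{lemma}

\begin{proof}
For $x\in U_v$, let $\bar x$ be $x$ with the coordinates in $J_v$ set to zero. Let $W$ be the orthogonal projection onto $\{\bar x:x\in U_v\}$. By Lemma~\ref{lem:refine}(a) it has rank at most $q$. For $i\notin J_v$, the vector $u=We_i$ vanishes on $J_v$, and every $x\in U_v$ satisfies
\[
u\cdot x=u\cdot\bar x=e_i\cdot\bar x=e_i\cdot x .
\]
Hence $\tau_i(v)\le\|We_i\|^2$. Finally, $\sum_i\|We_i\|^2$ is the rank of $W$.
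\end{proof}

\subsubsection{Bounding a fourth difference}

\begin{lemma}\label{lem:local}
For every $i\in[n]$ and $h>0$, we have $|\Delta_{i,h}\Psi(s)|\le C\,\E\big[\min\{1,\ h^4\tau_i(\bv)^2\}\big]$.
\end{lemma}

\begin{proof}
Let $\kappa=\E[\min\{1,h^4\tau_i(\bv)^2\}]$. We will show that on the interval $|z|\le3h$, the function $z\mapsto\Psi(s+ze_i)$ is within $C\kappa$ of a polynomial of degree at most three. This suffices, because the fourth difference of such a polynomial is zero.

\medskip\noindent{\bf Cutting the tree.}
The set of nodes with $\tau_i(v)\le h^{-2}$ contains the root and is closed under taking parents and siblings. Let $\calC$ be the set of leaves of this subtree. The sets $K_v$ with $v\in\calC$ partition $\R^n$. Let $\calC'\subseteq\calC$ consist of the nodes that are not leaves of $\calT$.

If the path to $\bv$ passes through $v\in\calC$, then $h^4\tau_i(v)^2\le\min\{1,h^4\tau_i(\bv)^2\}$. If moreover $v\in\calC'$, then this minimum equals $1$. Therefore
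\begin{equation}\label{eq:cut}
\sum_{v\in\calC}\pi(v)\,h^4\tau_i(v)^2\le\kappa\qquad\text{and}\qquad\sum_{v\in\calC'}\pi(v)\le\kappa .
\end{equation}

\medskip\noindent{\bf Moving the spike into the background.}
For $v\in\calC$, let $u^v$ attain the minimum in the definition of $\tau_i(v)$. Define $F_v(z)=\Pr[\bX+s+ze_i\in K_v]$. Then $\sum_{v\in\calC}F_v(z)=1$ for all $z$. Since $u^v-e_i\in U_v^\perp$,
\begin{equation}\label{eq:shift}
F_v(z)=\Pr[\bX+s+zu^v\in K_v]=\int_{K_v-s}p(y-zu^v)\,dy .
\end{equation}
Let $\bu=\sum_{v\in\calC}\one_v\,u^v$, and define the random function
\[
\bLam(z)=p(\bX-z\bu)/p(\bX).
\]
Restricting the integral in (\ref{eq:shift}) to the open positive orthant gives
\begin{equation}\label{eq:onesided}
F_v(z)\ge\E[\one_v\,\bLam(z)].
\end{equation}
The partial derivatives of $p$ of order at most four are continuous on $\R^n$, decay exponentially, and vanish outside the open positive orthant. So we may differentiate (\ref{eq:shift}) under the integral sign, which gives $F_v^{(r)}(0)=\E[\one_v\,\bLam^{(r)}(0)]$ for $r\le4$. Summing over $v\in\calC$, we get
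\begin{equation}\label{eq:meanzero}
\E[\bLam^{(r)}(0)]=0\qquad\text{for }r=1,2,3,4 .
\end{equation}

To estimate these derivatives, put $\bD=(\sum_k\bu_k^2/\bX_k^2)^{1/2}$. When $|z|\bD\le1/2$ we have $|z\bu_k|\le\bX_k/2$ for all $k$, and $\bLam(z)=e^{\bell(z)}$ with
\[
\bell(z)=\sum_k\big(12\ln(1-z\bu_k/\bX_k)+z\bu_k\big).
\]
In this range,
\begin{equation}\label{eq:ell}
|\bell^{(r)}(z)|=12\,(r-1)!\,\bigg|\sum_k\Big(\frac{\bu_k}{\bX_k-z\bu_k}\Big)^r\bigg|\le C\bD^r\qquad\text{for }r=2,3,4 .
\end{equation}
Also,
\begin{equation}\label{eq:bell}
\begin{gathered}
\bLam'=\bell'\bLam,\qquad\bLam''=\big((\bell')^2+\bell''\big)\bLam,\qquad\bLam'''=\big((\bell')^3+3\bell'\bell''+\bell'''\big)\bLam,\\
\bLam^{(4)}=\big((\bell')^4+6(\bell')^2\bell''+3(\bell'')^2+4\bell'\bell'''+\bell^{(4)}\big)\bLam .
\end{gathered}
\end{equation}
Let $\bM=\bell'(0)$ and $\bR=|\bM|+\bD$. These have finite fourth moments, by (\ref{eq:moments}) and because $\calC$ is finite.

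\begin{claim}\label{claim:moment}
$h^4\E[\bR^4]\le C\kappa$.
\end{claim}

\begin{proof}
By Cauchy--Schwarz, $\bD^4\le\|\bu\|^2\sum_k\bu_k^2\bX_k^{-4}$. Since $u^v$ vanishes on $J_v$, inequality (\ref{eq:unexposed}) gives $\E[\one_v\bD^4]\le9\pi(v)\tau_i(v)^2$ for each $v\in\calC$. By (\ref{eq:cut}), $h^4\E[\bD^4]\le9\kappa$.

Next, (\ref{eq:ell}), (\ref{eq:bell}) and Young's inequality give
\[
\bLam^{(4)}(0)\ge\bM^4-C\big(\bM^2\bD^2+|\bM|\bD^3+\bD^4\big)\ge\tfrac12\bM^4-C\bD^4 .
\]
The left side has mean zero by (\ref{eq:meanzero}). So $\E[\bM^4]\le C\E[\bD^4]$, and the claim follows.
\end{proof}

Let $\bGam(z)=\sum_{r=0}^3\bLam^{(r)}(0)z^r/r!$ be the cubic Taylor polynomial of $\bLam$.

\begin{claim}\label{claim:taylor}
For every $z\in\R$, we have $|\bGam(z)|\le C(1+z^4\bR^4)$ and $\bLam(z)\ge\bGam(z)-Cz^4\bR^4$.
\end{claim}

\begin{proof}
By (\ref{eq:ell}) and (\ref{eq:bell}), $|\bLam^{(r)}(0)|\le C\bR^r$ for $r\le3$. This gives the first inequality. If $|z|\bR>1/2$, the second inequality follows from the first, because $\bLam(z)\ge0$.

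Suppose that $|z|\bR\le1/2$, and let $\zeta$ lie between $0$ and $z$. By (\ref{eq:ell}) we have $|\bell'(\zeta)|\le|\bM|+C|z|\bD^2\le C\bR$, and hence $|\bell(\zeta)|\le C$. Then (\ref{eq:bell}) gives $|\bLam^{(4)}(\zeta)|\le C\bR^4$, and Taylor's theorem gives the second inequality.
\end{proof}

\noindent{\bf The cubic approximation.}
For $v\in\calC$ let $G_v(z)=\E[\one_v\,\bGam(z)]$, a polynomial of degree at most three. Fix $z$ with $|z|\le3h$. By (\ref{eq:onesided}) and Claim~\ref{claim:taylor},
\[
F_v(z)-G_v(z)\ge-Ch^4\E[\one_v\bR^4].
\]
By (\ref{eq:meanzero}) we have $\sum_{v\in\calC}G_v(z)=1$, so the differences $F_v(z)-G_v(z)$ sum to zero. The sum of their absolute values is thus twice the sum of their negative parts, and Claim~\ref{claim:moment} gives
\begin{equation}\label{eq:l1}
\sum_{v\in\calC}|F_v(z)-G_v(z)|\le Ch^4\E[\bR^4]\le C\kappa .
\end{equation}
Combining (\ref{eq:l1}) with the two claims and (\ref{eq:cut}), we also get
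\begin{equation}\label{eq:escape}
\sum_{v\in\calC'}F_v(z)\le C\kappa+\sum_{v\in\calC'}|G_v(z)|\le C\kappa+C\sum_{v\in\calC'}\pi(v)+Ch^4\E[\bR^4]\le C\kappa .
\end{equation}
Let $\mathcal{A}$ be the set of accepting leaves of $\calT$ that belong to $\calC$. Then
\[
0\le\Psi(s+ze_i)-\sum_{v\in\mathcal{A}}F_v(z)\le\sum_{v\in\calC'}F_v(z).
\]
By (\ref{eq:l1}) and (\ref{eq:escape}), $\Psi(s+ze_i)$ is within $C\kappa$ of the polynomial $\sum_{v\in\mathcal{A}}G_v(z)$, as required.
\end{proof}

\subsubsection{Summing over scales and coordinates}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For every $\tau\in[0,\infty]$ we have
\begin{equation}\label{eq:scales}
\sum_{h\in\calH}\min\{h^{-2},\ h^2\tau^2\}\le\tfrac83\min\{\tau,\ m^{-1/2}\}.
\end{equation}
Indeed, the terms with $h^2\tau\le1$ are bounded by a geometric series with sum at most $4\tau/3$, and so are the terms with $h^2\tau>1$. The whole sum is also at most $\sum_{h\in\calH}h^{-2}\le\frac43m^{-1/2}$.

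Apply Lemma~\ref{lem:local} and (\ref{eq:scales}), then Lemma~\ref{lem:budget}, and then Lemma~\ref{lem:exposed}:
\begin{align*}
\sum_{i=1}^n\sum_{h\in\calH}h^{-2}|\Delta_{i,h}\Psi(s)|
&\le C\,\E\bigg[\sum_{i=1}^n\min\{\tau_i(\bv),\ m^{-1/2}\}\bigg]\\
&\le C\big(q+m^{-1/2}\E|J_{\bv}|\big)\ \le\ C\big(q+\sqrt{nq/m}\big).
\end{align*}
Since $m=\eps^2n$, the last expression is $C(q+\sqrt q/\eps)$. This proves Lemma~\ref{lem:key}, and with it Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
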